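# ON THE CONVERGENCE OF AOKI'S PRICE ADJUSTMENT SCHEMES

Claude

*Autonomous unpublished manuscript*

*Aoki (1974) asserted that Bayesian pricing against an unknown linear excess demand asymptotically coincides with stochastic approximation. We give a short proof for fixed parameters and i.i.d. noise of finite positive variance. For the certainty equivalent scheme and for Aoki's explicit gain, we require only that the scheme never divides by zero. For the mean square scheme the unqualified assertion is false; we prove it under a nondegeneracy condition that is also necessary for learning the slope. The multiperiod scheme is related to the others by exact identities.*

## 1. INTRODUCTION

An agent posts prices $p_1,p_2,\dots$ for one commodity and observes the excess demands
$$x_t=\beta-\alpha p_t+\xi_t .$$
The constants $\alpha>0$ and $\beta$ are unknown. The $\xi_t$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. The agent estimates $\alpha$ and $\beta$ by the Gaussian Bayesian recursion, whether or not the noise is Gaussian.

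Aoki [2] argued that the resulting prices and estimates converge, and that the adjustment gain is asymptotic to $1/(\alpha t)$. His Proposition 1 assumes that a correction $f_t$ to the gain is $o(1/t)$. His Appendix 2 supports this assumption by an expansion around the solution with $f_t=0$. We use no such expansion and none of his lemmas.

Anderson and Taylor [1] studied certainty equivalence by simulation. Lai and Robbins showed that it can fail when the controls are confined to an interval [7], and proved consistency for stochastic approximation with a truncated slope estimate [6]. Here, as in [2], nothing is truncated.

The closest work is that of Liu [9] on the self-tuning regulator, an autoregressive model without intercept and with noise moments above the second. As Liu does, we combine the normal equation with a logarithmic lower bound on the information. The comparison of dates $t$ and $\sqrt t$ in Lemma 2 also appears there, as (4.8). Liu's proof uses a bootstrap and earlier stability theorems. For the two Bayesian schemes, we replace both by squaring one identity, (4) below.

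Section 2 describes the benchmark and the tools. Section 3 states the theorem and proves it for the two Bayesian schemes. Section 4 treats the multiperiod criterion. Appendix 1 checks the algebra, and Appendix 2 proves the theorem for the explicit gain.

## 2. THE STOCHASTIC APPROXIMATION BENCHMARK

An agent who knew $\alpha$ could use the Robbins–Monro rule $p_{t+1}=p_t+x_t/(\alpha t)$. Its solution is
$$p_{t+1}=\beta/\alpha+(\xi_1+\dots+\xi_t)/(\alpha t).$$

Let $E_t$ denote expectation given $\mathcal F_t=\sigma(\xi_s:s<t)$, and let $L_t=3+\log t$. We write $X_t\lesssim Y_t$ for $X_t=O(Y_t)$. For $Y_t$ bounded away from zero,
$$X_t\preceq Y_t\quad\text{means}\quad X_t\lesssim Y_t^{1+\varepsilon}\ \text{ for every }\varepsilon>0 .$$
Estimates hold almost surely. Constants may depend on the path, except in bounds on conditional expectations.

**Fact 1.** By the law of the iterated logarithm [5], $(\xi_1+\dots+\xi_t)^2\lesssim t\log L_t$. By the strong law and summation by parts, $\sum_{s\le t}g(\xi_s)/s=(Eg(\xi_1)+o(1))\log t$ whenever $g(\xi_1)$ is integrable.

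**Fact 2** (Robbins–Siegmund [10]). Let $P_t,U_t,U_t'$ be finite, nonnegative and $\mathcal F_t$-measurable, with $E_tP_{t+1}\le(1+U_t)P_t+U_t'$. Then $P_t$ has a finite limit a.s. on $\{\sum(U_t+U_t')<\infty\}$.

**Fact 3** (standard; compare [8]). Let $c_t$ be $\mathcal F_t$-measurable and $C_t=1+\sum_{s\le t}c_s^2$. Then
$$\Big(\sum_{s\le t}c_s\xi_s\Big)^2\preceq C_t,\qquad \sum_{s\le t}c_s^2\xi_s^2\preceq C_t .$$

*Proof.* We have $\sum c_s^2/C_s^{1+\varepsilon}\le1/\varepsilon$. Hence $\sum c_s\xi_s/C_s^{(1+\varepsilon)/2}$ is an $L^2$-bounded martingale, and $\sum c_s^2\xi_s^2/C_s^{1+\varepsilon}$ has finite mean. Both converge. Sum by parts. ∎

## 3. ONE-PERIOD PRICING SCHEMES

### 3.1. The schemes and the theorem

Put $\tilde p_t=(p_t,1)'$, $\hat\theta_t=(-\alpha_t,\beta_t)'$ and $y_t=\beta_t-\alpha_tp_t$, the predicted excess demand. The prior consists of $\hat\theta_1$ and a positive definite matrix $J_0$. In terms of the information matrix, Aoki's recursion is
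$$J_t=J_{t-1}+\tilde p_t\tilde p_t',\qquad \hat\theta_{t+1}=\hat\theta_t+J_t^{-1}\tilde p_t(x_t-y_t).\tag{1}$$
Write
$$J_t=\begin{pmatrix}S_t+n_t\mu_t^2&n_t\mu_t\\ n_t\mu_t&n_t\end{pmatrix},\qquad d_t=p_t-\mu_{t-1},\qquad w_t=\frac{n_{t-1}}{n_t}.$$
Thus $n_t=n_0+t$. With the prior included, $\mu_t$ is the mean price and $S_t$ is the sum of squares about it. Let $\hat p_t$ and $s_t^2$ be the ordinary mean and variance of $p_1,\dots,p_t$. There are three schemes.

- **(CE)** The certainty equivalent price makes $y_t=0$.
- **(MS)** The mean square price minimizes the agent's expectation of $x_t^2$, which is $y_t^2+\sigma^2d_t^2/S_{t-1}$ plus a constant. Thus $\alpha_tS_{t-1}y_t=\sigma^2d_t$.
- **(G)** Starting from given prices $p_1\ne p_2$, the explicit gain of [2, Proposition 1] sets
$$p_{t+1}=p_t+a_tx_t,\qquad a_t=\frac{1+(p_t-\hat p_t)^2/s_t^2}{(t+1)\alpha_t}.$$

**Theorem.** *Consider (CE) or (G) on the event that $\alpha_t\neq0$ for all $t$, or (MS) on the event that $\liminf|\alpha_t|S_{t-1}>0$. Almost surely on that event, for every $\varepsilon>0$,*
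$$|\alpha_t-\alpha|+|\beta_t-\beta|\lesssim L_t^{-1/2+\varepsilon},\qquad p_t-\beta/\alpha\lesssim t^{-1/2}L_t^{\varepsilon},$$
$$p_{t+1}-p_t=\frac{1+o(1)}{\alpha t}\,x_t+r_t .\tag{2}$$
*For (CE) and (G), $r_t=0$, and in (G) we have $\alpha ta_t\to1$. For (MS), $r_t=o(t^{-3/2})$ and $p_t-\beta_t/\alpha_t=o(1/ts_t^2)$.*

Aoki's $f_t$ is given by $\alpha a_t=(1+tf_t)/(t+1)$. So the theorem proves both the hypothesis $f_t=o(1/t)$ and the conclusion of his Proposition 1.

The condition $\alpha_t\ne0$ only says that the scheme is defined. By (6) below, it holds a.s. if $\alpha_1\ne0$ and the noise has no atoms. For definiteness, keep the price unchanged in (CE) and (G) when $\alpha_t=0$.

### 3.2. The error in the slope

Measure prices from $\beta/\alpha$, so that $\beta=0$. This does not change $\alpha_t,y_t,d_t$ or $S_t$. Define
$$e_t=\alpha-\alpha_t,\qquad R_t=S_t+n_t\mu_t^2=R_0+\sum_{s\le t}p_s^2,$$
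$$(M_t,W_t)'=J_0(e_1,\beta_1)'+\sum_{s\le t}\tilde p_s\xi_s,\qquad \bar\xi_t=W_t/n_t .$$
The following identities hold for any prices (Appendix 1):
$$\mu_t=\mu_{t-1}+d_t/n_t,\qquad S_t=S_{t-1}+w_td_t^2\ \ge\ \sum_{s\le t}(p_s-\mu_t)^2,\tag{3}$$
$$\alpha p_t+y_t=\bar\xi_{t-1}+e_td_t,\tag{4}$$
$$S_te_{t+1}=M_t-\mu_tW_t=S_0e_1+\sum_{s\le t}w_sd_s(\xi_s-\bar\xi_{s-1}),\tag{5}$$
$$\alpha_{t+1}-\alpha_t=-w_td_t(x_t-y_t)/S_t,\tag{6}$$
$$\alpha_{t+1}(p_{t+1}-p_t)=h_t(x_t-y_t)+y_t-y_{t+1},\qquad h_t=\frac1{n_t}+\frac{w_t^2d_t^2}{S_t}.\tag{7}$$
By (3), $\sum_{s\le t}d_s^2\lesssim S_t$ and $p_t^2+\mu_t^2\lesssim S_t$, with nonrandom constants.

Call $s$ a *jump* if $d_s^2>S_{s-1}$. Let $A_t$ be the sum of $e_s^2d_s^2$ over the dates $s\le t$ that are not jumps.

**Lemma 1.** *For any pricing scheme:*

(a) $\sum_{s\le t}\bar\xi_{s-1}^2\sim\sigma^2\log t$;

(b) $(S_te_{t+1})^2\preceq R_t\log L_t$ *and* $(S_te_{t+1})^2\preceq S_tL_t$;

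(c) $A_t\preceq R_t\log L_t$ *and* $A_t\preceq S_t+L_t$.

*Proof.* (a) Sum the identity
$$w_s\bar\xi_{s-1}^2=\xi_s^2/n_s+2w_s\bar\xi_{s-1}\xi_s+W_{s-1}^2/n_{s-1}-W_s^2/n_s$$
and use Facts 1 and 3.

(b) In the first form of (5), $M_t^2\preceq R_t$ and $(\mu_tW_t)^2\le R_tW_t^2/n_t\lesssim R_t\log L_t$. In the second form, apply Fact 3 to the terms in $\xi_s$, and Cauchy–Schwarz with (a) to the terms in $\bar\xi_{s-1}$.

(c) Away from jumps $S_s\le2S_{s-1}$, so $\sum d_s^2/S_{s-1}^{1+\varepsilon}$ converges over those dates. Insert the two bounds from (b), which for $s\le t$ give
$$e_s^2\lesssim (R_t\log L_t)^{1+\varepsilon}/S_{s-1}^2,\qquad e_s^2\lesssim L_t^{1+\varepsilon}S_t^{2\varepsilon}/S_{s-1}^{1+\varepsilon}.\qquad∎$$

**Lemma 2.** *Suppose $L_t\preceq R_t$. Along any set of dates on which $R_t\preceq S_t+L_t$, we have $L_t\preceq S_t$ and $e_{t+1}\lesssim L_t^{-1/2+\varepsilon}$ for every $\varepsilon>0$.*

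*Proof.* Put $j=\lfloor\sqrt t\rfloor$. By (3),
$$R_j\le R_0+2S_t+2j\mu_t^2\lesssim S_t+R_t/\sqrt t .$$
At dates with $S_t\le L_t$ the last term is bounded, so $L_t\lesssim L_j\preceq R_j\lesssim S_t$. Hence $L_t\preceq S_t$ on the whole set. Then $R_t\log L_t\preceq S_t$, and Lemma 1(b) applies. ∎

### 3.3. Proof of the theorem for (CE) and (MS)

For large $t$ we have $y_t=\kappa_td_t$ with $\kappa_t$ bounded. Here $\kappa_t=0$ for (CE) and $\kappa_t=\sigma^2/(\alpha_tS_{t-1})$ for (MS).

At a jump, $p_s^2+\bar\xi_{s-1}^2\lesssim d_s^2$. Jumps therefore contribute $O(S_t)$ to both $\sum p_s^2$ and $\sum\bar\xi_{s-1}^2$. At the other dates, solve (4) first for $\bar\xi_{s-1}$ and then for $p_s$. Squaring and summing gives, by Lemma 1,
$$L_t\lesssim R_t+A_t\preceq R_t\log L_t,\qquad R_t\lesssim S_t+L_t+A_t\preceq S_t+L_t .$$
The first bound implies $L_t\preceq R_t$. Lemma 2 now gives $L_t\preceq S_t$ and $e_t\lesssim L_t^{-1/2+\varepsilon}$. In particular $\kappa_t\to0$.

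Returning to (4), we find $|p_t|\lesssim g_t+o(1)|\mu_{t-1}|$, where $g_t=(t^{-1}\log L_t)^{1/2}$. If $K_t=1+\max_{s\le t}|p_s|/g_s$, then $\mu_{t-1}\lesssim K_{t-1}g_t$. So eventually $|p_t|/g_t\le C+K_{t-1}/2$, and $K_t$ is bounded. Thus $p_t,\mu_t$ and $d_t$ are $O(g_t)$, and $th_t\to1$. The rate for $\beta_t$ follows from $\beta_t=y_t+\alpha_tp_t$, on restoring the origin of prices.

For (CE), identity (7) says $p_{t+1}-p_t=h_tx_t/\alpha_{t+1}$, which is (2).

For (MS), substitute $d_{t+1}=w_td_t+p_{t+1}-p_t$ in (7):
$$(\alpha_{t+1}+\kappa_{t+1})(p_{t+1}-p_t)=h_tx_t+[(1-h_t)\kappa_t-w_t\kappa_{t+1}]\,d_t .$$
By (5), $\alpha_{t+1}S_t-\alpha_tS_{t-1}=-w_td_t(x_t+O(g_t))$. The last term above is therefore
$$O\big(g_t/(tS_t)+g_t^2(|x_t|+g_t)/S_t^2\big)=o(|x_t|/t+t^{-3/2}),$$
which gives (2). Finally, $p_t-\beta_t/\alpha_t=-\kappa_td_t/\alpha_t=o(1/S_t)$, and $S_t\ge ts_t^2$. ∎

### 3.4. The proviso for (MS)

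The proviso is necessary for $\alpha_t\to\alpha$, since $S_t\ge S_0$. It is also implicit in [2], where the price is expanded in powers of $\sigma^2/(\alpha_t^2S_{t-1})$: the proviso holds whenever that quantity stays bounded.

It can fail, however. This is an instance of the known "turn-off" of cautious control [3], or incomplete learning [4].

**Proposition.** *For any $\alpha$, $\beta$ and noise law as above, there is a prior with $\alpha_1>0$ under which, with probability at least $1/2$, the (MS) prices converge to a limit other than $\beta/\alpha$.*

*Proof.* Put $u_t=\alpha_tS_{t-1}$ and $c_t=(\bar\xi_{t-1}-\alpha\mu_{t-1})/(\sigma^2+u_t^2/S_{t-1})$. By (MS), (4) and (5),
$$d_t=c_tu_t,\qquad u_{t+1}=u_t\,[1-w_tc_t(\xi_t-\bar\xi_{t-1}-\alpha d_t)].$$
Dominated convergence gives $E|1-c\xi_1/\sigma^2|^{1/2}=1-c^2/(8\sigma^2)+o(c^2)$. Fix $c>0$ making this less than one, and take $S_0=1$. By continuity there are $\eta\in(0,c)$ and $\vartheta<1$ such that $E_t|u_{t+1}|^{1/2}\le\vartheta|u_t|^{1/2}$ whenever $n_0\ge1/\eta$ and
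$$|u_t|\le\eta,\qquad|\alpha\mu_{t-1}+c|\le\eta,\qquad|\bar\xi_{t-1}|\le\eta .$$
Choose $\mu_0=-c/\alpha$ and $W_0=0$. Let $\tau$ be the first date at which one of the three inequalities fails. Then
$$E\sum_{t\le\tau}|u_t|^{1/2}\le u_1^{1/2}/(1-\vartheta),$$
and $d_t\lesssim|u_t|$ before $\tau$.

For small $u_1>0$, with probability at least $3/4$ this sum is too small for either of the first two inequalities to fail at $\tau$. For large $n_0$, the strong law shows that the third never fails, with probability at least $3/4$. When both events occur, $\tau=\infty$ and $\sum|d_t|<\infty$. So $\alpha p_t$ converges to a point within $\eta$ of $-c$. ∎

## 4. THE MULTIPERIOD SCHEME

Let the stock obey $I_{t+1}=I_t-x_t$. Treating the price as fixed until date $T$, the agent minimizes the expectation of $(I_{T+1}-I^*)^2+\lambda\sum_{s=t}^Tx_s^2$. Up to a positive factor and an additive constant, this expectation is
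$$(y_t-\delta_t)^2+\sigma^2d_t^2/S_{t-1},\qquad \delta_t=(I_t-I^*)/(T+1-t+\lambda).$$
After any history, the optimal price is therefore exactly the (MS) price minus the stock term $\alpha_t\delta_t/(\alpha_t^2+\sigma^2/S_{t-1})$.

When the slope estimates are nonzero, $y_t=\delta_t+\kappa_td_t$ with $\kappa_t$ as for (MS). Also $\delta_{t+1}-\delta_t=(\delta_t-x_t)/(T-t+\lambda)$. So (7) becomes
$$p_{t+1}-p_t=\frac{h_t}{\alpha_{t+1}}(x_t-y_t)+\frac{x_t-\delta_t}{(T-t+\lambda)\alpha_{t+1}}+\frac{\kappa_td_t-\kappa_{t+1}d_{t+1}}{\alpha_{t+1}} .$$
This is the exact form of equation (8) in [2, Section 4], with the sign of the stock term corrected. The first term carries the (CE) gain. The last is $O((|d_t|+|d_{t+1}|)/S_{t-1})$ as long as the slope estimates stay away from zero. Since the horizon is finite, we assert no limit for this scheme.

## 5. CONCLUSIONS

The slope error is roughly at most $\sqrt{R_t}/S_t$. It tends to zero once $R_t$ is known to lie, up to small powers, between $\log t$ and $S_t+\log t$. For the Bayesian schemes both bounds come from (4). Scheme (G) does not control $y_t$ directly, so Appendix 2 obtains the same two bounds from the price recursion. The only restriction beyond the schemes being defined concerns (MS), where the Proposition shows that one is unavoidable.

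## REFERENCES

[1] Anderson, T. W. and J. B. Taylor, "Some Experimental Results on the Statistical Properties of Least Squares Estimates in Control Problems," *Econometrica*, 44, pp. 1289–1302, 1976.

[2] Aoki, M., "On Some Price Adjustment Schemes," *Ann. Econ. Social Measurement*, 3, pp. 95–115, 1974.

[3] Åström, K. J. and B. Wittenmark, "Problems of Identification and Control," *J. Math. Anal. Appl.*, 34, pp. 90–113, 1971.

[4] Easley, D. and N. M. Kiefer, "Controlling a Stochastic Process with Unknown Parameters," *Econometrica*, 56, pp. 1045–1064, 1988.

[5] Hartman, P. and A. Wintner, "On the Law of the Iterated Logarithm," *Amer. J. Math.*, 63, pp. 169–176, 1941.

[6] Lai, T. L. and H. Robbins, "Consistency and Asymptotic Efficiency of Slope Estimates in Stochastic Approximation Schemes," *Z. Wahrsch. verw. Gebiete*, 56, pp. 329–360, 1981.

[7] Lai, T. L. and H. Robbins, "Iterated Least Squares in Multiperiod Control," *Adv. Appl. Math.*, 3, pp. 50–73, 1982.

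[8] Lai, T. L. and C. Z. Wei, "Least Squares Estimates in Stochastic Regression Models with Applications to Identification and Control of Dynamic Systems," *Ann. Statist.*, 10, pp. 154–166, 1982.

[9] Liu, Z., "Control and Identification in Least-Squares Self-Tuning Regulation with Unknown Input Gain," arXiv:2609.11831, 2026.

[10] Robbins, H. and D. Siegmund, "A Convergence Theorem for Non Negative Almost Supermartingales and Some Applications," in *Optimizing Methods in Statistics*, pp. 233–257, Academic Press, 1971.

## APPENDIX 1. THE LEAST SQUARES IDENTITIES

For every $c$,
$$S_t+n_t(\mu_t-c)^2=(1,-c)J_0(1,-c)'+\sum_{s\le t}(p_s-c)^2 .$$
This gives (3).

By (1), $J_t(e_{t+1},\beta_{t+1})'=(M_t,W_t)'$. The second row says $\beta_{t+1}=\bar\xi_t-\mu_te_{t+1}$, which is (4) at date $t+1$. Eliminating $\beta_{t+1}$ gives the first form of (5), and taking its increments gives the second.

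Finally, $J_t^{-1}\tilde p_t$ has first entry $w_td_t/S_t$, and $\tilde p_t'J_t^{-1}\tilde p_t=h_t$. Substituting in (1) gives (6) and (7).

## APPENDIX 2. ALMOST SURE CONVERGENCE FOR THE EXPLICIT GAIN

Write $a_t=H_t/\alpha_t$ and $v_t=H_t-1/(t+1)+t^{-2}$. Then, with a nonrandom constant,
$$\frac1{t+1}\le H_t\le1,\qquad t^{-2}\le v_t\lesssim\frac{d_t^2}{S_t}+t^{-2}.\tag{8}$$
For the last bound, note that $(\hat p_t-p_1)^2\le ts_t^2$ and $ts_t^2\ge2s_2^2>0$. Taking $c=\hat p_t$ in Appendix 1 therefore gives $S_t\lesssim ts_t^2$. Moreover,
$$p_t-\hat p_t=w_td_t-n_0(\mu_t-\mu_0)/t=w_td_t+O(\sqrt{S_t}/t).$$

It follows from (8) that $\sum v_t/S_t^\varepsilon<\infty$ and $\sum_{j<s\le t}v_s\lesssim1+\log(S_t/S_j)$. We also use
$$\alpha_t(d_{t+1}-w_td_t)=H_tx_t .\tag{9}$$
Below, $\Delta$ is the forward difference.

### The lower bound

**Lemma 3.** $L_t\preceq R_t$.

*Proof.* Take a smooth $\phi\ge0$ that equals $z^2$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $z_t=\sqrt t\,d_t$ and $V_t=\alpha_t^2\phi(z_t)$. The factor $\alpha_t^2$ cancels the division by $\alpha_t$ in the gain. Let $\chi_t$ be the indicator of $\max(|z_t|,|z_{t+1}|)>1$.

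Suppose $|z_t|\le2$, and put $B_t=|p_t|+|d_t|+|e_td_t|$. By (8), (9), (6) and (4),
$$\sqrt t\,\alpha_t\Delta z_t=c_t\xi_t+O(B_t),\qquad \Delta\alpha_t=-\frac{w_td_t}{S_t}\big(\xi_t-\bar\xi_{t-1}+O(B_t)\big),$$
where $c_t$ is $\mathcal F_t$-measurable and $1/2\le c_t^2\le C$.

We use three elementary inequalities:
$$\alpha_{t+1}^2\ge\alpha_t^2+2\alpha_t\Delta\alpha_t,$$
$$\Delta\phi(z_t)\ge\phi'(z_t)\Delta z_t+(1-C\chi_t)(\Delta z_t)^2,$$
$$|2\alpha_t\Delta\alpha_t\,\Delta\phi(z_t)|\le\tfrac12(\alpha_t\Delta z_t)^2+C(\Delta\alpha_t)^2 .$$
Together they give
$$\Delta V_t\ge\alpha_t^2\phi'(z_t)\Delta z_t+2\alpha_t\phi(z_t)\Delta\alpha_t+(\tfrac12-C\chi_t)(\alpha_t\Delta z_t)^2-C(\Delta\alpha_t)^2 .$$
Since $\phi'(z)\lesssim|z|$ and $\alpha_td_t\lesssim B_t$, we obtain
$$\Delta V_t\ge(\tfrac18-C\chi_t)\frac{\xi_t^2}{t}+b_t\xi_t-CB_t\big(|\bar\xi_{t-1}|+B_t+B_t\xi_t^2\big),\tag{10}$$
with $b_t$ $\mathcal F_t$-measurable and $O(B_t)$. If $|z_t|>2$, then $V_t=0$ and $\chi_t=1$, so (10) holds with $b_t=B_t=0$.

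Only finitely many dates with $|z_t|\le2$ are jumps. By Lemma 1, both $D_t=1+\sum_{s\le t}B_s^2$ and $V_{t+1}$ are therefore $\preceq R_t\log L_t$. Also $\chi_s/s\lesssim d_s^2+d_{s+1}^2$, so Fact 1 gives, for each $K$,
$$\sum_{s\le t}\chi_s\xi_s^2/s\le O(K^2S_{t+1})+\big(E[\xi_1^2;|\xi_1|>K]+o(1)\big)\log t .$$
Take $K$ large and sum (10), using Facts 1 and 3 and Lemma 1(a):
$$L_t\lesssim S_{t+1}+V_{t+1}+D_t^{1+\varepsilon}+\sqrt{D_tL_t}.$$
Hence $L_t\preceq R_{t+1}\log L_t$, and the lemma follows. ∎

### The case of slow growth

**Lemma 4.** *On the event $S_t\preceq L_t$, we have $R_t\preceq L_t$.*

*Proof.* Apply Cauchy–Schwarz to $\sum d_s/n_s$ on dyadic blocks. This shows that $\mu_t$ has a limit $\mu$, with $t(\mu_t-\mu)^2\preceq L_t$. It suffices to prove $\mu=0$.

Infinitely many $T=2^{2^k}$ satisfy $S_{T^2}\le4S_T$, since otherwise $S_T$ would grow at least like $L_T^2$. For such $T$, take all sums over $T<s<T^2$, and put $m=1+\max_{T<s\le T^2}|e_s|$.

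Lemma 1(b) gives $m^2S_T\preceq L_T$. By (6), (4) and Fact 3, $\sum(\Delta\alpha_s)^2\lesssim m^2$. Summing (9) by parts and using Cauchy–Schwarz,
$$\sum H_sx_s\lesssim m\sqrt{S_T}=o(\log T).$$
On the other hand, $H_s=1/s+O(v_s)$ and $x_s=\xi_s-\alpha d_s-\alpha\mu_{s-1}$. Since $\sum v_s\lesssim1$ and $p_s^2\lesssim S_T$, Cauchy–Schwarz and Fact 3 give $\sum v_s|x_s|\lesssim\sqrt{S_T}$. Therefore
$$\sum H_sx_s=-(\alpha\mu+o(1))\log T+O(\sqrt{S_T}),$$
and $\mu=0$. ∎

### A drift inequality

We compare the price with the benchmark of Section 2. Put
$$\rho_t=p_t-\bar\xi_{t-1}/\alpha,\qquad \nu_t=\frac1{n_t}\sum_{s\le t}\rho_s,\qquad G_t=10\rho_t^2+\nu_{t-1}^2,$$
and let $Z_t=1+\max_{s\le t}s\bar\xi_{s-1}^2$, which is $O(\log L_t)$. With nonrandom constants,
$$p_t^2+\mu_{t-1}^2+d_t^2\lesssim G_t+Z_t/t,\qquad G_t\lesssim S_t+Z_t .\tag{11}$$
Call $t$ *good* if $|e_t|\le\alpha/10$ and $t\ge t_0$, where $t_0$ is a large constant. Otherwise call it *bad*.

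**Lemma 5.** *At good dates,*
$$E_tG_{t+1}\le\Big(1-\frac3{2t}+\frac{Cv_t}{S_t}\Big)G_t+C\Big(\frac{e_t^2}t+v_t\Big)\frac{Z_t}t .$$

*Proof.* With $\gamma_t=a_t-1/(\alpha n_t)$,
$$\rho_{t+1}=(1-\alpha a_t)\rho_t+\gamma_t(\xi_t-\bar\xi_{t-1}).$$
At a good date, $\frac{10}{11(t+1)}\le\alpha a_t\le\frac{10}9$. Hence $(1+\alpha a_t/100)(1-\alpha a_t)^2\le1-1.8/t$, and Young's inequality gives
$$E_t\rho_{t+1}^2\le(1-1.8/t)\rho_t^2+C\gamma_t^2Z_t/(ta_t)+\sigma^2\gamma_t^2 .$$
Here $\gamma_t\lesssim|e_t|/t+v_t$, so $\gamma_t^2/a_t\lesssim e_t^2/t+v_t$. By (8) and (11), $v_t^2\lesssim v_tG_t/S_t+v_tZ_t/t$. Finally,
$$\nu_t^2=(w_t\nu_{t-1}+\rho_t/n_t)^2\le(1-1.5/t)\nu_{t-1}^2+3\rho_t^2/t .$$
Add this to ten times the bound on $E_t\rho_{t+1}^2$. ∎

### Convergence of the estimates

Let $\tau_t$ be the last bad date before $t$. Put
$$P_t=\min\big(t,\ t^{3/2}\tau_t^{-3}\big)\,\frac{G_t}{(S_t+L_t+Z_t)^{1+\varepsilon}} .$$
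If $t$ is bad, (11) gives $P_{t+1}\le Ct^{-3/2}$. If $t$ is good, the first factor grows by at most the factor $(1+1/t)^{3/2}$, so Lemma 5 gives
$$E_tP_{t+1}\le(1+Cv_t/S_t)P_t+C(1/t+v_t)Z_t/(S_t+L_t)^{1+\varepsilon}.$$
The error terms are summable, so $P_t$ is bounded by Fact 2.

Call $t$ *settled* if every date in $(t^{1/6},t]$ is good. At settled dates the first factor of $P_t$ equals $t$, so (11) gives $R_t\preceq S_t+L_t$. By Lemmas 3 and 2, $e_{t+1}\to0$ along these dates. Hence a sufficiently late settled date is followed by another.

There are arbitrarily late settled dates:

- If $S_t\preceq L_t$, Lemmas 4, 3 and 2 give $e_t\to0$.
- Otherwise, for some $\varepsilon>0$, we have $S_j\ge L_j^{1+\varepsilon}$ for infinitely many $j$. For large such $j$, the second bound in Lemma 1(b) makes every date in $(j,j^6]$ good.

So all large dates are settled. Lemma 2 gives $L_t\preceq S_t$ and $e_t\lesssim L_t^{-1/2+\varepsilon}$.

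### Convergence of the prices

Now apply Lemma 5 and Fact 2 to $tG_t/S_t^\varepsilon$. The error terms $v_t/S_t$ and $(e_t^2/t+v_t)Z_t/S_t^\varepsilon$ are summable by the bounds just proved. Each of the finitely many bad dates contributes one more finite term.

Hence $tG_t\lesssim S_t^\varepsilon$, and (11) gives $t(p_t^2+d_t^2)\lesssim S_t^\varepsilon$. Summing over $t$ gives $S_t\lesssim L_tS_t^\varepsilon$, so $S_t\preceq L_t$. This proves the rate for $p_t$, and the rate for $\beta_t$ follows from $\beta_{t+1}=\bar\xi_t-\mu_te_{t+1}$ on restoring the origin of prices.

Finally, (8) gives $tv_t\to0$. Thus $\alpha ta_t\to1$, which is (2). ∎
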